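# A Phase Transition for the Maximum Deviation of the Cubic Spline Density Estimator with Free Knots

Claude

*Autonomous unpublished manuscript*

## Abstract

A density that is continuous and positive on $[0,1]$ is estimated by the derivative of the cubic spline interpolating the empirical distribution function. We maximize the standardized deviation from the mean over all points and over all partitions whose steps are at least $1/N=n^{-\delta}$, $0<\delta<1$, and whose neighbouring steps differ by a factor of at most $\rho$. The square of this maximum has a transition at $\rho_*=1+\sqrt3+\sqrt{3+2\sqrt3}\approx5.27$. For $1<\rho<\rho_*$ it equals $2\log N$ plus a term of order $(\log\log N)^2$, whose constant is found. At $\rho_*$ it jumps to $(4+o_P(1))\log N$, and the crossover function in the critical window is computed. Above $\rho_*$ it is larger still, but remains of order $\log N$. For Lipschitz densities, undersmoothing steps and $1<\rho<\rho_*$, this gives confidence bands valid after any data-driven choice of the knots.

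## Keywords

Spline Estimator, Maximum Deviation, Gaussian Process, Free Knots, Local Mesh Ratio, Confidence Band

## 1. Introduction

This paper starts from the article [1] of Muminov and Soatov. We keep their estimator and their boundary conditions, but the knots are no longer fixed in advance.

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $[0,1]$, **continuous and positive on this segment**. The symbols $F$ and $F_n$ denote the true and empirical distribution functions and also the corresponding measures. For a partition $\Delta$: $0=t_0<\dots<t_m=1$, $m\ge2$, put $I_j=(t_{j-1},t_j]$ and $h_j=t_j-t_{j-1}$. Let $S_{n,\Delta}$ be the cubic spline of class $C^2$ with
$$S_{n,\Delta}(t_j)=F_n(t_j),\qquad S_{n,\Delta}'(0)=F_n(I_1)/h_1,\qquad S_{n,\Delta}'(1)=F_n(I_m)/h_m .$$
Its derivative is a histospline [2], and has the form $S'_{n,\Delta}(x)=\int W_\Delta(x,y)\,dF_n(y)$. Put
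$$\sigma^2_\Delta(x)=\int W_\Delta^2(x,y)f(y)\,dy,\qquad \hat\sigma^2_\Delta(x)=\int W_\Delta^2(x,y)\,dF_n(y).$$

Throughout, $h=n^{-\delta}$ with $0<\delta<1$, $N=1/h$ and $L=\log N$. For $1<\rho\le\infty$, let $\mathcal P(\rho)$ consist of all partitions with $h_j\ge h$ and $1/\rho\le h_j/h_{j+1}\le\rho$. We study
$$\xi_n(\rho)=\sup_{\Delta\in\mathcal P(\rho)}\ \max_{0\le x\le1}\ \sqrt n\,\frac{|S'_{n,\Delta}(x)-ES'_{n,\Delta}(x)|}{\sigma_\Delta(x)} .$$
Its quantiles are the critical values that remain valid however the knots are selected from $\mathcal P(\rho)$.

For one partition with equal steps, the maximum deviation was studied in [1], [3], [4]. Limit theorems for kernel and projection estimators are given in [5]-[8], and their usual leading term is $\sqrt{2L}$. The results of [9], [10] are uniform in a smoothing parameter, whereas a partition has up to $N$ parameters. Protection against arbitrary selection by simultaneous inference is the idea of [11], [12]. In [13], knot selection is handled by splitting the information in the data. I know of no earlier result on $\xi_n(\rho)$.

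The answer is expressed through the function
$$q(r)=\frac{r^{3/2}}{1+r+\sqrt{1+r+r^2}}=\frac{r}{\chi+\sqrt{\chi^2-1}},\qquad \chi=\sqrt r+\frac1{\sqrt r}.$$
Its logarithmic derivative with respect to $\log r$ lies in $(1/2,3/2)$, and $q(r)q(1/r)<1$. Also $q(1)=2-\sqrt3$, and $q(\rho_*)=1$ for
$$\rho_*=1+\sqrt3+\sqrt{3+2\sqrt3}.$$

The main results are Theorems 3, 7 and 8 of the second section. For fixed $1<\rho<\rho_*$,
$$\frac{\xi_n^2(\rho)-2L}{(\log L)^2}\xrightarrow{P}\frac1{\log(1/q(\rho))}. \tag{1}$$
If $\rho_n\to\rho_*$ and $L\log(1/q(\rho_n))/\log\rho_n\to\lambda\in[-\infty,\infty]$, then
$$\frac{\xi_n^2(\rho_n)}{2L}\xrightarrow{P}G(\lambda). \tag{2}$$
Here $G=2$ for $\lambda\le0$ and $G(\lambda)=(4/\lambda)\tanh(\lambda/2)$ for $0<\lambda\le\log3$. Beyond that, $G$ is given by (12) and decreases to $1$. Thus the window has width of order $1/L$, and $\xi_n^2(\rho_*)/(2L)\to2$ in probability. For fixed $\rho_*<\rho\le\infty$ there is an explicit $\kappa(\rho)>0$ such that
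$$2+2\kappa(\rho)-o_P(1)\le\frac{\xi_n^2(\rho)}{2L}\le C+o_P(1). \tag{3}$$
So the choice of knots costs nothing to first order exactly when $\rho<\rho_*$. Theorem 4 turns (1) into confidence bands for a Lipschitz density.

Two ideas are borrowed. Positive transfer matrices and critical mesh ratios are classical in deterministic cubic interpolation, where the threshold for continuous functions is $(3+\sqrt5)/2$; see [14], [15]. The optimization behind (2) follows the method used for the generalized random energy model [16].

## 2. Formulation and Proof of the Main Results

Constants $c,C$ may depend on $f$ and on the fixed parameters of a statement. We write $a\asymp b$ for $cb\le a\le Cb$. The norm $\|\cdot\|$ is that of $L^2[0,1]$. Put
$$f_j=\frac{F(I_j)}{h_j},\qquad e_I=1_I\sqrt{\frac f{F(I)}},\qquad \varphi_{\Delta,x}=\frac{W_\Delta(x,\cdot)\sqrt f}{\sigma_\Delta(x)}=\sum_ja_je_{I_j}.$$
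Such an expansion exists because $W_\Delta(x,\cdot)$ is constant on each cell $I_j$, and $\sum a_j^2=1$.

Let $x$ lie in the closure of $I_i$. The cells with $j>i$ form the *right arm*, and those with $j<i$ the *left arm*. Statements about the right arm hold for the left one by reflection. Put $r_j=h_j/h_{j+1}$ and
$$\theta_m=0,\qquad \theta_j=\frac1{2+r_j(2-\theta_{j+1})}\in(0,\tfrac12),\quad i\le j<m .$$
Differentiation gives
$$\Big|\frac{\partial\theta_j}{\partial\theta_{j+1}}\Big|\le\frac1{12},\qquad \Big|\frac{\partial\theta_j}{\partial\log r_j}\Big|\le\frac12 . \tag{4}$$

**Theorem 1.** *There are numbers $z_j$ with $z_j=-\theta_jz_{j-1}$ for $j>i$ such that*
$$a_j=3(1-\theta_j)z_{j-1}h_j^{-3/2}f_j^{1/2}/\sigma_\Delta(x),\qquad i<j\le m, \tag{5}$$
*where for $j=m$ the factor $3$ is replaced by $2$. So the arm either vanishes or has alternating signs. In the latter case 1) and 2) hold.*

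*1) For $i<j<l$ we have $|a_{j+1}/a_j|\asymp r_j^{3/2}/(1+r_j)$ and*
$$|a_l|\le C|a_j|\,(2/3)^{l-j}(h_j/h_l)^{1/2}\prod_{k=j}^{l-1}\min(1,r_k). \tag{6}$$

*2) The vectors $v_j=|z_{j-1}|h_j^{-3/2}\sigma_\Delta(x)^{-1}(1,\,2-\theta_j)^T$ satisfy*
$$v_j=A(r_j)v_{j+1},\qquad A(r)=r^{-3/2}\begin{pmatrix}2&r\\3&2r\end{pmatrix}.$$
*For $\rho>0$, let $Y_j$ be the scalar product of $v_j$ with the positive unit left eigenvector of $A(\rho)$. Then $Y_j\asymp|a_j|$, and*
$$Y_{j+1}/Y_j\ \text{ lies between }\ q(\rho)(r_j/\rho)^{1/2}\ \text{ and }\ q(\rho)(r_j/\rho)^{3/2}. \tag{7}$$

*3) Let $1<i<m$, let $x$ be the midpoint of $I_i$, and let the ratios of neighbouring steps be bounded. Then $a_{i\pm1}<0$ and $|a_i|\le C|a_{i-1}|\asymp|a_{i+1}|$.*

**Proof.** Put $D_j=F_n(I_j)/h_j$ and $s_j=S_{n,\Delta}'(t_j)$. For $x=t_{i-1}+\tau h_i$,
$$S'_{n,\Delta}(x)=(1-\tau)(1-3\tau)s_{i-1}+\tau(3\tau-2)s_i+6\tau(1-\tau)D_i .$$
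We have $s_0=D_1$ and $s_m=D_m$, and continuity of the second derivative gives
$$\frac{s_{j-1}}{h_j}+2\Big(\frac1{h_j}+\frac1{h_{j+1}}\Big)s_j+\frac{s_{j+1}}{h_{j+1}}=3\Big(\frac{D_j}{h_j}+\frac{D_{j+1}}{h_{j+1}}\Big),\qquad 0<j<m .$$
The matrix of this system is symmetric and diagonally dominant. Let $z$, with $z_0=z_m=0$, solve the system whose right side in row $j$ is the coefficient of $s_j$ in the formula for $S'_{n,\Delta}(x)$.

Then $S'_{n,\Delta}(x)=\sum w_jD_j$, where $w_j=3(z_{j-1}+z_j)/h_j$ for $i<j<m$, and $w_m=2z_{m-1}/h_m$ if $m>i$. The rows $j>i$ are homogeneous, which gives $z_j=-\theta_jz_{j-1}$. Since $a_j=w_j(f_j/h_j)^{1/2}/\sigma_\Delta(x)$, we obtain (5).

Part 1) follows from (5) and the inequality $r_j^{3/2}\theta_j\le\frac23r_j^{1/2}\min(1,r_j)$.

The recursion in 2) restates the definition of $\theta_j$. The largest eigenvalue of $A(\rho)$ is $1/q(\rho)$. Each entry of $A(r)$ is the corresponding entry of $A(\rho)$ multiplied by $(r/\rho)^{-1/2}$ or by $(r/\rho)^{-3/2}$. This proves (7).

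For 3), let $\theta_+=\theta_i$ and let $\theta_-$ be its analogue for the left arm. The rows $i-1$ and $i$ give
$$z_i=-\frac{h_i\theta_+(1-\theta_-)}{4(1-\theta_+\theta_-)}, \tag{8}$$
and symmetrically for $z_{i-1}$. Moreover, $w_i=\frac32+3(z_{i-1}+z_i)/h_i$ is bounded. Theorem 1 is proved.

Let $\omega$ be a Wiener process and $\eta(\varphi)=\int\varphi\,d\omega$. We use three standard facts [17].

- *Dudley's bound.* If $T\subset L^2$ has covering numbers $\mathcal N(T,u)$, then the expected supremum of $|\eta(\varphi-\varphi')|$ over $\varphi,\varphi'\in T$ with $\|\varphi-\varphi'\|\le\varepsilon$ is at most $C\int_0^\varepsilon\sqrt{\log(1+\mathcal N(T,u))}\,du$.
- *Concentration.* If $T$ lies in the unit ball, then $\sup_T\eta$ differs from its mean by more than $u$ with probability at most $2e^{-u^2/2}$.
- *The Sudakov–Fernique inequality.* Of two centred Gaussian vectors, one whose increments all have larger variances has the larger expected maximum.

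To *record* a number to within $\varepsilon$ means to name the interval containing it in the dyadic grid whose mesh lies in $(\varepsilon/2,\varepsilon]$. Covering numbers will be bounded by counting records.

Suppose that $(I_j)$ and $(I'_j)$ are two families of disjoint intervals, and that the ends of $I_j'$ are within $\varepsilon_j|I_j|$ of those of $I_j$. Then $\|e_{I_j}-e_{I'_j}\|^2\le C\varepsilon_j$. Each point lies in at most two of the sets $I_j\cup I_j'$, so
$$\Big\|\sum g_je_{I_j}-\sum g_j'e_{I_j'}\Big\|^2\le C\sum\big((g_j-g_j')^2+\varepsilon_jg_j^2\big). \tag{9}$$

**Theorem 2.** *Uniformly in $\Delta\in\mathcal P(\infty)$ and $x\in[0,1]$, the following hold.*

*1) With probability tending to one, $|\eta(\varphi_{\Delta,x})|\le C\sqrt L$.*

*2) Let $0<\gamma<(1-\delta)/2$ and $\tilde\varphi=\varphi-\langle\varphi,\sqrt f\rangle\sqrt f$. On a suitable probability space,*
$$\sqrt n\,\frac{S'_{n,\Delta}(x)-ES'_{n,\Delta}(x)}{\sigma_\Delta(x)}=\eta(\tilde\varphi_{\Delta,x})+O_P(n^{-\gamma}),\qquad \frac{\hat\sigma_\Delta(x)}{\sigma_\Delta(x)}=1+O_P(n^{-\gamma}).$$

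**Proof.** Fix a large constant $C_0$. Call a unit vector $\sum g_je_{I_j}$ a *chain* if it uses at most $C_0L$ adjacent intervals of length at least $h$, all $g_j\ne0$, and the sequences $\log h_j$ and $\log|g_j|$ have total variation at most $C_0L$.

To cover the chains, first specify the number of intervals, the signs, and the integer parts of $\log h_j$ and $\log|g_j|$. These integer sequences have first terms and total variations $O(L)$, so there are $e^{O(L)}$ possibilities. Next record each $\log|g_j|$ to within $\varepsilon$. Finally record the knots from left to right, each to within $\varepsilon^2$ times the shorter adjacent length. The first knot has at most $CN\varepsilon^{-2}$ records. Given the record of $t_{j-1}$, the knot $t_j$ has at most $C\varepsilon^{-2}\max(1,r_j)$.

Altogether there are at most $(C/\varepsilon)^{CL}$ records. By (9), chains with the same record are within $C\varepsilon$ of each other.

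Let $\mathcal B$ be the set of linear combinations of three chains with coefficients in $[-1,1]$. Then $\log\mathcal N(\mathcal B,\varepsilon)\le CL\log(1/\varepsilon)$ for $\varepsilon\le1/2$, and Dudley's bound gives
$$E\sup_{\mathcal B}|\eta|\le C\sqrt L,\qquad E\sup_{\substack{\varphi,\varphi'\in\mathcal B\\ \|\varphi-\varphi'\|\le\varepsilon}}|\eta(\varphi-\varphi')|\le C\varepsilon\sqrt{L\log(1/\varepsilon)}. \tag{10}$$
In particular, $\sup_{|I|\ge h}|\eta(e_I)|\le C\sqrt L$ with probability tending to one.

Keep a cell $j$ of the right arm as long as $(2/3)^{j-i-1}\prod_{k=i+1}^{j-1}\min(1,r_k)\ge N^{-3}$, and treat the left arm in the same way. By (6), the discarded coefficients have $\sum|a_j|\le CN^{-5/2}$.

At most $CL$ cells are kept. On them the sum of the negative parts of $\log r_j$ is at most $3L$. All steps lie in $[h,1]$, so the sum of the positive parts is at most $4L$. By Theorem 1, the kept part of each arm is therefore a multiple of a chain, and the kept part of $\varphi_{\Delta,x}$ belongs to $\mathcal B$. Part 1) follows from (10) and concentration. We also get $\sum|a_j|\le C\sqrt L$.

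By the theorem of Komlós, Major and Tusnády [18], $\sqrt n(F_n-F)(y)$ is uniformly within $O_P(n^{-1/2}\log n)$ of $\int_0^y\sqrt f\,d\omega-F(y)\eta(\sqrt f)$. The standardized deviation equals
$$\sum_j a_j\sqrt n\,(F_n-F)(I_j)/\sqrt{F(I_j)},$$
so the error is $O_P(\sqrt{L/(nh)}\log n)$.

The same approximation gives $F_n(I)/F(I)=1+O_P(n^{-\gamma})$ uniformly for $|I|\ge h$. It remains to note that $\hat\sigma_\Delta^2/\sigma_\Delta^2=\sum a_j^2F_n(I_j)/F(I_j)$. Theorem 2 is proved.

Since $|\eta(\varphi)-\eta(\tilde\varphi)|\le|\eta(\sqrt f)|$, we may use $\varphi$ instead of $\tilde\varphi$ in all first-order statements.

**Theorem 3.** *For fixed $1<\rho<\rho_*$, relation (1) holds.*

**Proof.** Write $q=q(\rho)<1$ and $Q=\log(1/q)$. By (7), $|a_{i\pm\nu}|\le Cq^\nu$ and $|v_{i\pm\nu}|\le Cq^\nu$.

*Upper bound.* Divide the pairs $(\Delta,x)$ into classes by recording $t_i$ to within $h_i$. There are at most $CN$ classes. Fix one of them, and for $\varepsilon\le1/2$ put
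$$J=\lceil Q^{-1}\log(1/\varepsilon)\rceil,\qquad \varepsilon_\nu=\varepsilon^2q^{-2\nu}.$$
For each arm, specify its sign, and whether and where it ends among its first $J$ cells. Record the knots $t_{i+\nu}$, $0\le\nu\le J$, successively to within $\varepsilon_\nu h_{i+\nu}$. Each has at most $C/\varepsilon_\nu$ records, given the preceding one. Do the same on the left.

Record also $a_i$ and the vectors $v_{i\pm\nu}$, $1\le\nu\le J$, to within $\varepsilon$. For $a_i$ and $v_{i\pm1}$ there are $C\varepsilon^{-5}$ records in all. Each later vector has only a bounded number. Indeed, $v_{j+1}=A(r_j)^{-1}v_j$, and for $j=i+\nu$ the knots determine $r_j$ to within $C\varepsilon_\nu$. Thus $v_{j+1}$ is already known to within $C(\varepsilon+q^\nu\varepsilon_\nu)\le C\varepsilon$.

By (5), the record determines each $a_{i\pm\nu}$ to within $C\varepsilon$. By (9), vectors $\varphi_{\Delta,x}$ with the same record are within $C\varepsilon\sqrt J$ of each other. The logarithm of the number of records is at most
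$$2\sum_{\nu\le J}\log(1/\varepsilon_\nu)+CJ\le\frac2Q\log^2(1/\varepsilon)+C\log(1/\varepsilon).$$
The map $\varphi\mapsto\tilde\varphi$ is an orthogonal projection, so these bounds hold for $\tilde\varphi$ as well.

Let $u\asymp\sqrt L$ and take $\varepsilon=1/u$. By Dudley's bound, the expected supremum of $\eta(\tilde\varphi)$ over the vectors with a given record is at most $C(\log u)^{3/2}/u$. Concentration and summation give
$$P\Big(\sup_{\Delta,x}|\eta(\tilde\varphi_{\Delta,x})|>u\Big)\le\exp\Big(L+\frac2Q\log^2u-\frac{u^2}2+C(\log u)^{3/2}\Big).$$
This tends to zero if $u^2=2L+K(\log L)^2$ with $K>1/Q$.

*Lower bound.* Fix $1<\rho'<\rho_1<\rho$ and a small $c_0>0$. Put
$$q'=q(\rho'),\qquad Q'=\log(1/q'),\qquad \varepsilon=(\log L)^2/\sqrt L,\qquad \varepsilon_\nu=\varepsilon^2q'^{-2\nu}.$$
Let $J=O(\log L)$ be the last index with $\varepsilon_J\le c_0$.

Take a central cell of length $l_0=2h\rho_1^{J+1}$ inside $[1/3,2/3]$, with midpoint $x$. On each side put cells of lengths $l_\nu=l_0\rho_1^{-\nu}$, $1\le\nu\le J+1$. Fill the rest of each side with equal cells of length $(2+o(1))h$.

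Now move the knot between cells $\nu$ and $\nu+1$ outward by $k\varepsilon_\nu l_\nu$, where $k$ is any integer in $[0,c_0/\varepsilon_\nu]$. Do this independently for $1\le\nu\le J$ and for both arms. If $c_0$ is small, all these partitions belong to $\mathcal P(\rho)$, and the ratios within the first $J+1$ cells of each arm are at least $\rho'$. Their number $M$ satisfies
$$\log M=(1+o(1))(\log L)^2/(2Q').$$

By Theorem 1, the $M$ kernels have the same alternating signs, and $|a_{i\pm\nu}|\ge cq'^\nu$ for $1\le\nu\le J+1$. If two partitions differ in the knot $\nu$, their kernels have opposite signs between its two positions. Hence
$$\|\varphi-\varphi'\|^2\ge cq'^{2\nu}\varepsilon_\nu=c\varepsilon^2.$$

All steps are at most $hL^C$, and the coefficients decay geometrically. So we can repeat the construction at $B=NL^{-O(1)}$ places, with scalar products at most $L^{-2}$ in modulus between kernels from different places.

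Let $\Psi$ be the standard normal tail, and choose $u$ with $BM\Psi(u)=L$. For two different kernels from one place, the probability that both values of $\eta$ exceed $u$ is at most the probability that their sum exceeds $2u$. This is at most
$$\Psi(u)e^{-cu^2\varepsilon^2}=o(\Psi(u)/M).$$
For kernels from different places the probability is $(1+o(1))\Psi^2(u)$, since their correlation is $o(u^{-2})$.

The number of values exceeding $u$ thus has mean $L$ and second moment $(1+o(1))L^2$. It is positive with probability tending to one. Here
$$u^2=2L+(1+o(1))(\log L)^2/Q',$$
and $\langle\varphi,\sqrt f\rangle=O(N^{-1/3})$ for all the kernels used. Apply Theorem 2 and let $\rho'\uparrow\rho$. Theorem 3 is proved.

**Theorem 4.** *Let $f$ also be Lipschitz, and let $1/3<\delta'<\delta<1$ and $1<\rho<\rho_*$. Consider rules that select from the data a partition $\hat\Delta\in\mathcal P(\rho)$ with all steps at most $n^{-\delta'}$, and the band*
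$$S'_{n,\hat\Delta}(x)\pm\hat\sigma_{\hat\Delta}(x)\sqrt{\frac{2L+K(\log L)^2}n},\qquad 0\le x\le1 .$$
*If $K>1/\log(1/q(\rho))$, the band contains $f$ with probability tending to one, uniformly over all rules. If $K<1/\log(1/q(\rho))$, this probability tends to zero for some rule.*

**Proof.** The spline reproduces linear functions, so $\sum w_j=1$. Consequently
$$\sqrt n\,\frac{|ES'_{n,\Delta}(x)-f(x)|}{\sigma_\Delta(x)}\le\sqrt n\sum_j|a_j|\sqrt{h_j/f_j}\,|f_j-f(x)|\le Cn^{(1-3\delta')/2}\sum_j(1+|j-i|)\,q(\rho)^{|j-i|}.$$
The bias is therefore negligible, and Theorem 2 permits replacing $\sigma_\Delta$ by $\hat\sigma_\Delta$. The first assertion follows from Theorem 3.

The finitely many partitions in the lower bound of Theorem 3 have steps at most $hL^C\le n^{-\delta'}$. Selecting the one with the largest deviation gives the second assertion. Theorem 4 is proved.

Near $\rho_*$ the kernel can be spread over a number of cells of order $L$, but only if these cells decrease almost geometrically. The next theorem treats such configurations. For a partition in $\mathcal P(\rho)$ put $d_j=\log(\rho/r_j)\ge0$, $j\ge i$, and define the same quantities on the left by reflection.

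**Theorem 5.** *Let $\rho=\rho_n\to\rho_*$ and $1\le R=R_n=o(L)$. Consider all unit vectors $\varphi=\sum_{j=i-\nu_-}^{i+\nu_+}g_je_{I_j}$ on partitions from $\mathcal P(\rho)$ with the following properties on each arm: the signs alternate, $\log|g_j|$ has total variation at most $R$, and the $d_j$ between the cells used have sum at most $R$. Then, uniformly,*
$$\eta(\varphi)\le\sqrt{2H}+o_P(\sqrt L),\qquad H=\log(1/h_i)+(\nu_-+\nu_+)\log\rho .$$

**Proof.** Since the last cell of each arm has length at least $h$,
$$\log(1/h_i)+\nu_\pm\log\rho\le L+R. \tag{11}$$
In particular $\nu_\pm\le CL$, and $\varphi\in\mathcal B$ if $C_0$ is large.

Fix a small $\varepsilon>0$. A nondecreasing sequence of length $O(L)$ with values in $[0,R]$ has $e^{o(L)}$ records to within $\varepsilon$, by the binomial count of monotone integer sequences. A sequence of bounded variation is a difference of two monotone ones. Hence $e^{o(L)}$ records suffice to specify $\nu_\pm$, all $\log h_j$ to within $C\varepsilon$, and the vector $(g_j)$ to within $C\varepsilon$ in Euclidean norm.

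It remains to locate the knots. Call $t_j$, $i\le j\le i+\nu_+$, an *anchor* if $j=i+\nu_+$ or $r_j<2$, and do the same on the left. There are $O(R)$ anchors, so their indices have $e^{o(L)}$ possibilities. Record each anchor $t_j$ to within $\varepsilon h_j$.

From any knot $t_j$ outward to the next anchor, the lengths decrease at least by half at each step. Thus the recorded lengths and that anchor determine $t_j$ to within $C\varepsilon h_j$. Proceeding inward, each anchor other than the two outer ones has a bounded number of records, because $t_j=t_{j+1}-h_{j+1}$.

The right outer anchor has at most $C\rho^{\nu_+}/(\varepsilon h_i)$ records. The total length of the cells is at most $CLe^Rh_i$. So, given the right outer anchor, the left one has at most $CLe^R\rho^{\nu_-}/\varepsilon$ records.

By (9), for every integer $k\le CL$ the vectors with $H\le k$ have a $C\sqrt\varepsilon$-net of size $e^{k+o(L)}$. A union bound shows that, with probability tending to one, $\eta\le\sqrt{2k}+o(\sqrt L)$ on all these nets. Now use (10) and let $\varepsilon\to0$. Theorem 5 is proved.

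The remaining lower bounds use a common construction. A *pattern* consists of a central cell and two mirror-image arms. Its cells have lengths at least $h$ and total length $o(1)$. The ratios of neighbouring lengths lie in $[1/\rho,\rho]$, where $2\le\rho\le C$. The last $\lfloor L\rfloor$ cells of each arm are equal. The central cell and at most one cell in each arm are marked, and each marked cell has the same length as its two neighbours.

Let $a^\circ$ be the coefficient vector obtained by regarding the pattern as a partition of its own interval, with a constant density and with $x$ at the centre. This vector is symmetric and depends continuously on the lengths.

To *realize* a pattern, stretch each marked cell by a factor $1+O(1/L)$ and place the result within $o(1)$ of $1/2$. Then fill each remaining side of $[0,1]$ with equal cells, between one and two times as long as the last cell. The resulting partition belongs to $\mathcal P(\rho)$. Take $x$ at the midpoint of its central cell.

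**Theorem 6.** *Uniformly over realizations, $\|\varphi_{\Delta,x}-\sum_ja_j^\circ e_{I_j}\|\to0$.*

**Proof.** Consider the cells up to the middle of the final run of equal cells. By (4), the changes in $\theta_j$ caused by stretching and filling have sum $O(1/L)$ on these cells. Also $f_j=f(1/2)+o(1)$ there. By (5) and (8), their coefficients change by a common factor times $1+o(1)$.

By (7), the coefficients decay geometrically from the beginning of the final run. So all further cells contribute $o(1)$ to the norm. Theorem 6 is proved.

A maximum of $N^{O(1)}$ centred Gaussian variables with variances $o(1)$ is $o_P(\sqrt L)$. We may therefore ignore errors of norm $o(1)$ when maximizing over $N^{O(1)}$ realizations.

For $1<b\le2$ put
$$\psi_b(a)=\begin{cases}2a-a^2,&0<a\le b,\\ b+a^2/b-a^2,&a\ge b.\end{cases}$$
Define $G(\lambda)=2$ for $\lambda\le0$, $G(\infty)=1$, and
$$G(\lambda)=\min_{1<b\le2}\Big\{b+\frac2\lambda\int_0^\infty\Big(\psi_b(a)-\frac b2\Big)_+\frac{da}a\Big\},\qquad0<\lambda<\infty. \tag{12}$$

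**Theorem 7.** *Let $\rho_n\to\rho_*$ and $L\log(1/q(\rho_n))/\log\rho_n\to\lambda\in[-\infty,\infty]$. Then (2) holds. Moreover, $G(\lambda)=(4/\lambda)\tanh(\lambda/2)$ for $0<\lambda\le\log3$.*

**Proof.** *The minimum in (12).* The function $\psi_b$ increases to $\psi_b(1)=1$ and then decreases to $-\infty$. For $b<2$, the set where $\psi_b>b/2$ is therefore an interval $(a_-,a_+)$. Put
$$T=\frac1\lambda\log\frac{a_+}{a_-},\quad a(t)=a_+e^{-\lambda t},\quad V(t)=\max\Big(1,\frac{a(t)}b\Big),\quad s=2\int_0^T(V^2-1)\,dt .$$
The expression in braces is convex in $b$, tends to infinity as $b\downarrow1$, and has derivative $1-T-s$. This derivative tends to $1$ as $b\uparrow2$. So the minimum is attained where $s+T=1$. Since $2aV-a^2=\psi_b(a)+b(V^2-1)$, at this point
$$G(\lambda)=2\int_0^T(2aV-a^2)\,dt. \tag{13}$$

For $\lambda\le\log3$ put $z=\tanh(\lambda/2)$ and $b=2(1-z^2)$. Then $a_\pm=1\pm z\le b$, $s=0$ and $T=1$, and (13) gives $G=4z/\lambda$. In particular $G(0+)=2$. It is clear from (12) that $G(\lambda)\to1$ as $\lambda\to\infty$.

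Below, $\rho=\rho_n$, $q=q(\rho_n)$ and $\vartheta=(\log\rho)/L$.

*Upper bound for arbitrary $\lambda$.* Cut each arm after its last coefficient of modulus at least $L^{-2}$, dropping the arm if there is none. By the proof of Theorem 2, at most $CL$ cells remain, and $\eta(\varphi_{\Delta,x})$ changes by $o_P(1)$ uniformly. By (7),
$$Y_{j+1}\le qe^{-d_j/2}Y_j .$$
The first $Y_j$ is at most $C$ and the last is at least $cL^{-2}$. On a retained arm, therefore,
$$\sum d_j\le CL(\log q)_++C\log L=o(L). \tag{14}$$

Let $\theta^\circ\in(0,1/2)$ be the fixed point of the recursion for $\theta_j$ with $r_j=\rho$. By (4),
$$\sum|\theta_j-\theta^\circ|\le C\Big(1+\sum d_j\Big).$$
Apart from a factor $2/3$ at $j=m$, we have $|a_j|=Y_j\,\pi(\theta_j)f_j^{1/2}$. Here $\pi$ is smooth and positive, with bounds uniform in $n$.

By (7) and (14), $\log Y_j$ has total variation $o(L)$. The same is true of $\log f_j$, because $f$ is uniformly continuous and at most $1/\varepsilon$ cells are longer than $\varepsilon$. Thus $\log|a_j|$ has total variation $o(L)$, and Theorem 5 applies to $\pm\varphi_{\Delta,x}$ after cutting. By (11), $H\le2L+o(L)$. Hence $\xi_n^2\le(4+o_P(1))L$.

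*Upper bound for $0<\lambda<\infty$.* Now (14) is $O(\log L)$. Let $b$ be the minimizer in (12), and put
$$\tau=\sqrt{G(\lambda)},\qquad \beta_j=\tau|a_j|/\sqrt\vartheta,\qquad s'=L^{-1}\log(1/h_i).$$
On a retained arm with outer end $p$, put $\alpha_j=\tau Y_j\pi(\theta^\circ)\sqrt{f(p)/\vartheta}$. Then $\alpha_{j+1}\le q\alpha_j$ and $\beta_j\asymp\alpha_j$.

Moreover, $\beta_j=(1+o(1))\alpha_j$ outside a set of $o(L)$ exceptional indices. Indeed, $|\theta_j-\theta^\circ|\le L^{-1/2}$ for all but $o(L)$ indices, and the cells beyond the first $\sqrt L$ are within $o(1)$ of $p$.

Put $\mu_i=b$, and $\mu_j=\min(b,\alpha_j)$ on the arms. For $0<y<b$, the set $E_y=\{j:\mu_j>y\}$ is an interval of indices containing $i$. The retained kernel equals
$$\varphi=\int_0^b\sum_{j\in E_y}\frac{a_j}{\mu_j}e_{I_j}\,dy .$$
After normalization, each integrand satisfies the conditions of Theorem 5, with $H\le L(s'+\vartheta|E_y|)$. Apply that theorem and the inequality $2uv\le u^2+v^2$, and integrate in $y$. Since $\vartheta\sum\beta_j^2=\tau^2+o(1)$, we obtain
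$$\frac{2\tau|\eta(\varphi)|}{\sqrt{2L}}-\tau^2\le bs'+\vartheta\sum_j\Big(\mu_j+\frac{\beta_j^2}{\mu_j}-\beta_j^2\Big)+o_P(1). \tag{15}$$

The central term and each exceptional term of the sum are bounded above by a constant. The other terms equal $\psi_b(\alpha_j)+o(1)(1+\alpha_j^2)$, and $\vartheta\sum\alpha_j^2\le C$. By (11), each arm has at most $(1-s'+o(1))/\vartheta$ cells. So the right side of (15) is at most
$$b+\vartheta\sum_j\big(\psi_b(\alpha_j)-b/2\big)_++o_P(1).$$
On each arm the numbers $\log\alpha_j$ are at least $(\lambda+o(1))\vartheta$ apart. The summand is a bounded unimodal function of $\log\alpha_j$. Comparison with the integral bounds the last expression by $G(\lambda)+o_P(1)=\tau^2+o_P(1)$. Thus $\xi_n\le(\tau+o_P(1))\sqrt{2L}$.

*Lower bound for $0<\lambda<\infty$.* Use $s,T,a,V$ from (13), and fix an integer $K\ge2$. Put $\ell=N^{-s}/L$, and let $J$ be the largest multiple of $K$ with $\ell\rho^{-J}\ge h$. Take the pattern with a central cell of length $\ell$ and arms of lengths $\ell,\ell\rho^{-1},\dots,\ell\rho^{-(J-1)}$, followed by $\lfloor L\rfloor$ cells equal to the last one.

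Divide the first $J$ cells of each arm into $K$ blocks of $J/K$ cells. By (4), (5) and (7), $|a^\circ_{i\pm\nu}|$ is asymptotically proportional to $q^\nu$ for $1\le\nu\le J-\sqrt L$. Every $(a_j^\circ)^2$ is $O(1/L)$, and the final runs have total squared norm $O(1/L)$. Hence the squared norm of block $k$ tends to
$$B_k^2=\int_{(k-1)T/K}^{kT/K}a^2\,dt\Big/\Big(2\int_0^Ta^2\,dt\Big).$$

Choose $\lceil N^s\rceil$ places for the pattern, spaced $10\ell$ apart near $1/2$. Put $\ell_k=\ell\rho^{-kJ/K}$ and $M=\lfloor\rho^{J/K}/L^3\rfloor=N^{T/K-o(1)}$. At each place, stretch the central cell so as to move the two arms outward by
$$p_\pm=\sum_{k=1}^{K-1}n_k^\pm L\ell_k,\qquad n_k^\pm\in\{0,\dots,M-1\}.$$
These shifts are $O(\ell/L^2)$, so we obtain realizations. We use the vectors $\varphi=\sum a_j^\circ e_{I_j}$ of Theorem 6.

Suppose that, at one place, two sequences $n^+$ first differ at index $k$. The right arms are then shifted against each other by at least $L\ell_k/2$. The part of either arm beyond block $k$ occupies an interval of length at most $3\ell_k$. This interval meets at most two cells of the other arm, each of squared norm $O(1/L)$. So the scalar product of the two right arms is at most $\sum_{l\le k}B_l^2+o(1)$. The same holds on the left, and vectors from different places are orthogonal.

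Compare $\eta(\varphi)$ with
$$\Gamma=\sum_\pm\sum_{k=1}^{K-1}B_{k+1}\,\zeta(\text{place},\pm,n_1^\pm,\dots,n_k^\pm),$$
where all the $\zeta$ are independent standard normal variables. The bounds on scalar products show that $\|\varphi-\varphi'\|^2\ge(1-o(1))E(\Gamma-\Gamma')^2$. By the Sudakov–Fernique inequality and concentration, it suffices to bound $\max\Gamma$ from below.

Fix $0<\varepsilon<1$ and put $V_k=(1-\varepsilon)V(kT/K)$. At each place and on each side, choose $n_1,n_2,\dots$ successively so as to maximize the new variable $\zeta$. At step $k$ the maximum exceeds $V_k\sqrt{2\log M}$ with probability at least $M^{-(V_k^2-1)_+-o(1)}$. This probability tends to one if $V_k<1$.

If $s=0$, then $V\equiv1$, and all steps succeed with probability tending to one. If $s>0$, monotonicity of $V$ gives
$$\frac{2T}K\sum_k(V_k^2-1)_+<s.$$
So, with probability tending to one, all steps succeed at one of the $\lceil N^s\rceil$ independent places. In both cases
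$$\frac{\xi_n}{\sqrt{2L}}\ge2\sum_{k=1}^{K-1}B_{k+1}V_k\sqrt{T/K}-o_P(1).$$
As $\varepsilon\to0$ and $K\to\infty$, the square of the main term on the right tends to
$$\frac{\big(2\int_0^TaV\,dt\big)^2}{2\int_0^Ta^2\,dt}\ge2\int_0^T(2aV-a^2)\,dt=G(\lambda).$$

*The remaining values of $\lambda$.* The variable $\xi_n(\rho)$ is nondecreasing in $\rho$. For $\lambda\le0$, the lower bound follows by comparison with small positive $\lambda$. For $\lambda=\infty$, the upper bound follows by comparison with large finite $\lambda$, and the lower bound from Theorem 3. Theorem 7 is proved.

**Theorem 8.** *For fixed $\rho_*<\rho\le\infty$, inequalities (3) hold with $C$ independent of $\rho$ and with*
$$\kappa(\rho)=\frac{\log q(\rho)}{\log(1/q(1/\rho))}\in(0,1),\qquad\kappa(\infty)=\frac13 .$$

**Proof.** The upper bound is contained in Theorem 2. Since $\kappa(\rho)\to1/3$ as $\rho\to\infty$, it is enough to prove the lower bound for finite $\rho$. Write $q=q(\rho)>1$, $q_-=q(1/\rho)<1$ and $\kappa=\kappa(\rho)$. Put
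$$\ell=1/L,\qquad \nu_2=\lfloor\log(\ell/h)/\log\rho\rfloor,\qquad \nu_1=\lfloor\kappa\nu_2-L^{1/4}\rfloor .$$
For $\rho'\in[\rho-L^{-1/2},\rho]$, take the pattern with a central cell of length $\ell$ and arms of lengths
$$\ell,\ \ell\rho^{-1},\dots,\ell\rho^{-\nu_1},\dots,\ell\rho^{-1},\ \ell;\qquad \ell\ \text{(marked)};\qquad \ell,\ \ell\rho'^{-1},\dots,\ell\rho'^{-\nu_2},$$
followed by $\lfloor L\rfloor$ cells equal to the last one.

Apply (7) on each stretch with a constant ratio. Up to bounded factors, the moduli of the coefficients grow as $q^\nu$, decay as $q_-^\nu$, grow as $q(\rho')^\nu$, and finally decay as $(2-\sqrt3)^\nu$. Each arm therefore has two peaks, at the cells of lengths $\ell\rho^{-\nu_1}=N^{-\kappa+o(1)}$ and $\ell\rho'^{-\nu_2}=N^{-1+o(1)}$.

Let $A_1$ and $A_2$ be the norms of the parts of an arm before and after its marked cell. Then
$$A_1/A_2\asymp q_-^{-\nu_1}q(\rho')^{-\nu_2}.$$
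This ratio tends to zero for $\rho'=\rho$, and to infinity for $\rho'=\rho-L^{-1/2}$. By continuity, choose $\rho'$ with $A_1/A_2=\sqrt\kappa$. Then
$$A_1^2\to\frac\kappa{2+2\kappa},\qquad A_2^2\to\frac1{2+2\kappa}.$$

Retain only the cells whose indices are within $\log L$ of one of the four peaks. The error has norm $o(1)$. By stretching the marked cells, we can translate the four retained groups independently, each over a range $\ell/L$.

An inner group has $N^{\kappa-o(1)}$ disjoint translates, and an outer group has $N^{1-o(1)}$. Disjoint translates give independent Gaussian variables. Maximizing each group separately and using Theorem 6, we get
$$\frac{\xi_n(\rho)}{\sqrt{2L}}\ge2A_1\sqrt\kappa+2A_2-o_P(1)=\sqrt{2+2\kappa}-o_P(1).$$
Theorem 8 is proved.

Together, Theorems 3, 7 and 8 show that $\xi_n^2(\rho)/(2\log N)$ tends to $1$ for $1<\rho<\rho_*$, tends to $2$ at $\rho_*$, and stays strictly above $2$ for larger $\rho$. No derivative of the Gaussian process was used, so the degenerate points found in Theorem 5 of [1] cause no difficulty. I have not determined the exact constant for fixed $\rho>\rho_*$, nor a limit distribution for the fluctuations of $\xi_n(\rho)$.
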